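# High-Dimensional Behavior of Optimal Two-Sample Tests Under ρ-Mixing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In high dimension, the inter-point distance tests of Baringhaus and Franz (2004) and Biswas and Ghosh (2014) compare little more than means and variances. Shi (2015) asked for a test that compares the distributions themselves. We determine when such a test exists for populations with bounded fourth moments whose $p$ coordinates are ρ-mixing, in a known order, at a rate $\varrho(r)$. Separation is measured by the squared Wasserstein distance per coordinate.

For every rate and all sample sizes $m,n\ge2$ with $\Lambda=\log(p\min(m,n))\le p/200$, the smallest uniformly detectable separation is $1/\kappa$, up to a factor of order $\log\kappa$, where
$$\kappa=\max\Big\{3,\ \max_{r\ge1}\frac{\min\{\log(1/\varrho(r)),\Lambda\}}{r}\Big\}.$$
This gives a dichotomy. If $\liminf\varrho(r)^{1/r}=0$, a tuning-free 5% permutation test with four observations per sample detects every fixed separation as $p\to\infty$. For all other rates, including every geometric rate, some fixed separation cannot be detected uniformly with exponentially many observations. This remains true when one population is $N(0,I_p)$ and the other, which may depend on $p$, is stationary with standard normal marginals.

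# Introduction

The asymptotic theory of high-dimensional two-sample tests commonly assumes that distant coordinates are weakly dependent. A single observation then contains many nearly independent pieces, and the dimension can do the work of the sample size. We study how far this principle goes.

## 0.1 High-Dimensional Two-Sample Problems

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent vectors in $\mathbb R^p$, and consider $H_0:F=G$. The test of Baringhaus and Franz (2004), or BF-test, is based on
$$\mathcal E(F,G)=2\mathbb E\|X_1-Y_1\|-\mathbb E\|X_1-X_2\|-\mathbb E\|Y_1-Y_2\|\ge0,$$
which vanishes only when $F=G$. Biswas and Ghosh (2014) combine the same three average distances differently.

Shi (2015) studied both tests when $m,n,p\to\infty$ and $\min(m,n)=o(p)$, under the moment and ρ-mixing assumptions of Hall, Marron and Neeman (2005). That thesis finds that both behave as tests of mean and variance. In its simulations, neither separates $N(1,1)$ coordinates from standard exponential ones. It closes by calling for a test of $F=G$ itself.

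Later work made progress in two directions. Sarkar and Ghosh (2018), Zhu and Shao (2021) and Chakraborty and Zhang (2021) changed the distance so as to detect differences between one-dimensional or low-dimensional marginals. Yan and Zhang (2023) and Gao and Shao (2023) studied which higher moments are seen by kernel tests as the sample size grows with $p$. Zhu and Shao asked whether arbitrary differences beyond the univariate marginals can be detected. Chakraborty and Zhang conjectured an intrinsic obstacle for distance and kernel methods.

Those results concern particular statistics. Lower bounds for all tests, such as those of Batu et al. (2013) and Arias-Castro, Pelletier and Saligrama (2018), place no mixing condition on the alternatives. They therefore leave open what is possible under the assumptions of the high-dimensional theory.

## 0.2 Hypothesis Testing for Whole Distributions

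For laws on $\mathbb R^p$, put
$$\Delta(F,G)=\frac1p\inf\mathbb E\|X-Y\|^2,$$
where the infimum is over couplings of $X\sim F$ and $Y\sim G$. Laws on $\mathbb R^k$ are treated in the same way, with $k$ in place of $p$. The function $\sqrt\Delta$ is a metric. If $\Sigma_1,\Sigma_2$ are the covariance matrices, then
$$p\,\Delta(F,G)\ge\|\mathbb EX-\mathbb EY\|^2+\big(\sqrt{\operatorname{tr}\Sigma_1}-\sqrt{\operatorname{tr}\Sigma_2}\big)^2.$$
Thus separation in $\Delta$ includes the location and scale alternatives considered by Shi. It also covers differences in shape and dependence, of any order.

Our main result, Theorem 3.1.1, concerns the smallest separation $\Delta^*$ that is uniformly detectable under the assumptions of Section 1.1. When $m,n\ge2$ and $\Lambda\le p/200$, it states that
$$\frac{c}{\kappa\log\kappa}\le\Delta^*\le\frac{C\log\kappa}{\kappa},$$
with absolute constants. The upper bound comes from adding BF statistics over windows of coordinates. The lower bound applies to every test. Its proof hides random parity constraints in a population while respecting an arbitrary prescribed mixing rate.

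## 0.3 Maximal Correlation

The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two σ-fields is the supremum of $|\operatorname{corr}(\phi,\psi)|$ over $\phi\in L^2(\mathcal A)$ and $\psi\in L^2(\mathcal B)$. By definition,
$$\|\mathbb E(\psi\mid\mathcal A)-\mathbb E\psi\|_2\le\rho(\mathcal A,\mathcal B)\sqrt{\mathbb V(\psi)}.\tag{0.1}$$
We use two standard results.

**Theorem 0.3.1** (Csáki and Fischer; see Bradley, 2005, Section 5). *If the σ-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

**Theorem 0.3.2** (Lovász local lemma; see Alon and Spencer, 2016). *Suppose each of finitely many events $E_i$ is independent of the family $\{E_j:j\ne i,\ j\notin\mathcal N(i)\}$. If numbers $x_i\in(0,1)$ satisfy $\mathbb P(E_i)\le x_i\prod_{j\in\mathcal N(i)}(1-x_j)$, then with positive probability no $E_i$ occurs.*

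## 0.4 Organization

Chapter 1 defines the windowed BF-test and proves its power bound. Chapter 2 constructs alternatives that no test detects. Chapter 3 compares the bounds. The letters $c,C$ denote positive absolute constants that may change between appearances. Intervals of indices consist of integers.

# Chapter 1. Behavior of a Windowed BF-test as $p\to\infty$

We first show that fast mixing reduces the distance between two populations to distances between short windows. We then compare the resulting signal with the variance of the statistic.

## 1.1 Assumptions

For $X=(X^{(1)},\dots,X^{(p)})\sim F$ and $r\ge1$, let
$$\rho_F(r)=\max_s\ \rho\big(\sigma(X^{(i)}:i\le s),\ \sigma(X^{(i)}:i>s+r)\big).$$
Here $r$ counts the omitted coordinates, so this is the usual ρ-mixing coefficient at lag $r+1$. A *rate* is any nonincreasing function $\varrho:\{1,2,\dots\}\to[0,1]$. Let $\mathcal M_p(\varrho)$ be the class of laws satisfying:

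**(A1)** $\mathbb E(X^{(i)})^4\le3$ for every $i$.

**(A2)** $\rho_F(r)\le\varrho(r)$ for every $r\ge1$.

The number 3 only fixes the scale, and it gives $\Delta\le4\sqrt3<7$. Stationarity is not assumed. When $\varrho(r)\to0$, Theorem 0.3.1 shows that (A2) implies the pairwise mixing condition used by Shi (2015).

Write $N=\min(m,n)\ge2$ and $\Lambda=\log(Np)$. With $\log(1/0)=\infty$, set
$$\kappa=\max\Big\{3,\ \max_{r\ge1}\frac{\min\{\log(1/\varrho(r)),\Lambda\}}{r}\Big\}.\tag{1.1}$$

For an interval $I\subset[1,p]$, let $x_I$ be the corresponding subvector and $F_I$ the marginal law. Summing over all such intervals, define
$$d(x,y)=\frac1p\sum_I2^{-|I|}\|x_I-y_I\|.$$
Our statistic is
$$T=\frac2{mn}\sum_{i,j}d(X_i,Y_j)-\frac1{m(m-1)}\sum_{i\ne j}d(X_i,X_j)-\frac1{n(n-1)}\sum_{i\ne j}d(Y_i,Y_j).$$
Its mean is
$$\mathcal E_W(F,G)=\frac1p\sum_I2^{-|I|}\mathcal E(F_I,G_I).$$
Distances between groups of coordinates appear in Chakraborty and Zhang (2021). Weighted sums over all window lengths are used for stationary processes by Ryabko and Ryabko (2010).

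## 1.2 Approximation by Independent Windows

Fix integers $h\ge2$ and $r\ge1$, and put $\ell=hr$. For $0\le a<\ell$, partition $[1,p]$ by the intervals $(a+j\ell,a+(j+1)\ell]$, $j\in\mathbb Z$. Let $F^a$ be the product of the marginals of $F$ on the parts.

The next lemma uses the sequential coupling of Berbee (1979). Its hypothesis is related to the superexponential condition under which Martin (1974) proved that a finite-state strongly mixing process is Bernoulli.

**Lemma 1.2.1.** *If $F\in\mathcal M_p(\varrho)$ and $\varrho(r)\le h^{-3\ell}$, then $\ell^{-1}\sum_a\Delta(F,F^a)\le22/h$.*

*Proof.* Let $g(x)$ be obtained by clipping $x$ to $[-h,h]$ and rounding to the nearest multiple of $1/h$. It takes at most $h^4$ values, and (A1) gives
$$\mathbb E\big(X^{(i)}-g(X^{(i)})\big)^2\le4/h^2.$$
Call the first $r$ positions of each interval $(a+j\ell,a+(j+1)\ell]$ *idle*. Let $V_j$ list the values $g(X^{(i)})$ at its other positions in $[1,p]$. By (0.1) and Cauchy–Schwarz,
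$$\sum_v\mathbb E\big|\mathbb P(V_j=v\mid V_{<j})-\mathbb P(V_j=v)\big|\le\varrho(r)\sum_v\sqrt{\mathbb P(V_j=v)}\le\varrho(r)h^{2\ell}\le h^{-2}.$$

Given the earlier pairs, draw $(V_j,\tilde V_j)$ from a maximal coupling of the conditional law of $V_j$ given $V_{<j}$ and its unconditional law. The $\tilde V_j$ are independent, and $\mathbb P(V_j\ne\tilde V_j)\le h^{-2}$. Extend $(V_j)$ to $X\sim F$ and $(\tilde V_j)$ to $\tilde X\sim F^a$.

At a position that is not idle, split according to whether $V_j=\tilde V_j$. Since $\mathbb E(X^{(i)}-\tilde X^{(i)})^4\le48$, we get
$$\mathbb E(X^{(i)}-\tilde X^{(i)})^2\le16/h^2+\sqrt{48}/h\le15/h.$$
At an idle position this expectation is at most 7. Each position is idle for a fraction $1/h$ of the offsets $a$. □

## 1.3 Mean and Variance of $T$

**Lemma 1.3.1.** *If $P,Q$ are laws on $\mathbb R^k$ satisfying (A1) and $h\ge2$, then*
$$\Delta(P,Q)\le C/h+h^{Ck}\mathcal E(P,Q).$$

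*Proof.* Let $P_t,Q_t$ be the convolutions of $P,Q$ with $N(0,I_k/(4t))$. Let $f_t$ be the difference of their densities. Then
$$\|f_t\|_2^2=(t/\pi)^{k/2}M(t),\qquad M(t)=\iint e^{-t\|x-y\|^2}\,d(P-Q)(x)\,d(P-Q)(y).$$
The identity $2\sqrt\pi\,\|x\|=\int_0^\infty(1-e^{-t\|x\|^2})t^{-3/2}dt$ gives
$$2\sqrt\pi\,\mathcal E(P,Q)=\int_0^\infty M(t)t^{-3/2}dt.$$
Since $M\ge0$, some $t\in[h,2h]$ has $M(t)\le11\sqrt h\,\mathcal E(P,Q)$. Fix this $t$.

A maximal coupling gives $k\Delta(P_t,Q_t)\le2\int\|x\|^2|f_t|$. Under each smoothed law, $\mathbb E\|X\|^4\le48k^2$. The ball $\|x\|^2\le hk$ has volume at most $(2\pi eh)^{k/2}$. Splitting the integral at this ball,
$$\Delta(P_t,Q_t)\le\frac{192}h+2h(2\pi eh)^{k/4}\|f_t\|_2\le\frac{193}h+h^3(2\pi eh)^{k/2}\|f_t\|_2^2.$$
The triangle inequality gives $\Delta(P,Q)\le6/(4t)+3\Delta(P_t,Q_t)$, which finishes the proof. □

**Theorem 1.3.2.** *There is an absolute constant $C_1\ge3$ with the following property. If $\ell=hr\le p$, $\varrho(r)\le h^{-3\ell}$ and $F,G\in\mathcal M_p(\varrho)$, then*
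$$\Delta(F,G)\le C_1/h+h^{C_1\ell}\mathcal E_W(F,G).$$

*Proof.* For each $a$,
$$\Delta(F,G)\le3\{\Delta(F,F^a)+\Delta(F^a,G^a)+\Delta(G^a,G)\}.$$
Couple $F^a$ and $G^a$ separately on each part and average over $a$. Lemma 1.2.1 gives
$$\Delta(F,G)\le\frac{132}h+\frac3p\sum_{I\in\mathcal W}\Delta(F_I,G_I),$$
where $\mathcal W$ consists of the intervals $(s,s+\ell]\cap[1,p]$ with $-\ell<s<p$. These intervals are distinct, have length at most $\ell$, and number fewer than $2p$. Apply Lemma 1.3.1 to each. □

For an $m$-element subset $\pi$ of the indices of the pooled sample, let $T_\pi$ be the statistic computed with $\pi$ as the first sample.

**Lemma 1.3.3.** *For $F,G\in\mathcal M_p(\varrho)$, every $\pi$ and every $r\ge1$,*
$$\mathbb V(T_\pi)\le\frac CN\Big(\frac rp+\varrho(r)\Big).$$

*Proof.* Let $Z,Z'$ be two different observations, and put $S_k=p^{-1}\sum_{|I|=k}\|Z_I-Z'_I\|$. Each norm has variance at most $7k$. By Theorem 0.3.1, two norms whose windows have at least $r$ positions between them have correlation at most $\varrho(r)$. Hence
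$$\mathbb V(S_k)\le7k\{2(k+r)/p+\varrho(r)\}.$$
Minkowski's inequality, applied to $d(Z,Z')=\sum_k2^{-k}S_k$, gives $\mathbb V(d(Z,Z'))\le C(r/p+\varrho(r))$.

In each of the three averages forming $T_\pi$, at most a fraction $4/N$ of the pairs of terms share an observation. All other pairs are independent. □

## 1.4 Power Properties of the Windowed BF-test

The level-$\alpha$ permutation test rejects when the proportion of subsets $\pi$ with $T_\pi\ge T$ is at most $\alpha$. By exchangeability, its size is at most $\alpha$ whenever $F=G$. It does not use $\varrho$.

**Theorem 1.4.1.** *There is an absolute constant $C_2$ such that the following hold whenever $m,n\ge2$ and $\Lambda\le p$. Consider the alternatives $F,G\in\mathcal M_p(\varrho)$ with $\Delta(F,G)\ge C_2\log\kappa/\kappa$.*

*(i) Some test has size at most $1/8$ on $\mathcal M_p(\varrho)$ and power at least $7/8$ against all these alternatives.*

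*(ii) If $0<\alpha<1$ and $\binom{m+n}m>2/\alpha$, the permutation test has power at least $1-C_\alpha e^{-\kappa/4}$ against all of them. Here $C_\alpha$ depends only on $\alpha$.*

*Proof.* Since $\Delta<7$, enlarging $C_2$ lets us assume that $\kappa$ exceeds any given absolute constant. Choose $r$ attaining the maximum in (1.1). Then $\varrho(r)\le e^{-\kappa r}$ and $\kappa r\le\Lambda$. Put
$$h=\lfloor\kappa/(4C_1\log\kappa)\rfloor\ge2,\qquad\ell=hr.$$
We have $\ell\le p$ and $h^{C_1\ell}\le e^{\kappa r/4}$, so Theorem 1.3.2 applies. For large enough $C_2$, every alternative has $\Delta\ge(C_1+1)/h$, and therefore
$$\mathcal E_W(F,G)\ge\tau:=h^{-1}e^{-\kappa r/4}.$$
Since $Np\ge e^{\kappa r}$, Lemma 1.3.3 gives, under both hypotheses,
$$\mathbb V(T_\pi)/\tau^2\le Cr\kappa^2e^{-\kappa r/2}\le Ce^{-\kappa/4}.\tag{1.2}$$
Rejecting when $T>\tau/2$ proves (i), by Chebyshev's inequality.

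For (ii), let $s_i\in\{0,1\}$ be the population label of the pooled observation $Z_i$. Let $e_i$ be the mean of $d$ for two independent draws from that population. For $i\ne j$,
$$\mathbb E\,d(Z_i,Z_j)=\tfrac12(e_i+e_j)+\tfrac12\mathcal E_W(F,G)(s_i-s_j)^2.$$
The first term cancels in $T_\pi$. If $w_\pi$ is the difference between the mean labels of the two groups, the second term gives $\mathbb ET_\pi\le w_\pi^2\,\mathcal E_W(F,G)$.

The average of $w_\pi^2$ over $\pi$ is $1/(m+n-1)$, and $w_\pi^2=1$ for at most two subsets. Hence there is $\gamma=\gamma(\alpha)>0$ such that at most a proportion $\alpha-\gamma$ of the subsets have $w_\pi^2>1-\gamma$. Indeed, Markov's inequality covers $m+n-1\ge4/\alpha$, and the hypothesis on $\binom{m+n}m$ covers the finitely many remaining cases.

For each other subset, (1.2) gives $\mathbb P(T_\pi\ge T)\le C\gamma^{-2}e^{-\kappa/4}$. The test accepts only if those for which $T_\pi\ge T$ make up more than a proportion $\gamma$ of all subsets. By Markov's inequality, this has probability at most $C\gamma^{-3}e^{-\kappa/4}$. □

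# Chapter 2. Behavior of an Arbitrary Test as $p\to\infty$

Each coordinate will carry a *key* and a *value*. The values satisfy linear equations whose right sides are random functions of long strings of keys. As long as no string is repeated in the data, the equations are invisible. This is the birthday argument of distribution testing (see Batu et al., 2013).

The difficulty is to satisfy (A2) at every gap and every location. We stagger the equations so that any combination unaffected by a gap of length $r$ involves at least order $\kappa r$ keys on each side. Its contribution to the correlation is then governed by a large random sign matrix. The weak correlations of such matrices are familiar from Chor and Goldreich (1988).

By symmetry we take $n=N$ throughout the chapter. Tests may be randomized.

## 2.1 Nested Parity Constraints

In Sections 2.1–2.3, assume $\Lambda\le p/200$. This forces $\Lambda>3$, so $\kappa\le\Lambda$. Set
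$$R=\lceil\Lambda/\kappa\rceil,\qquad K=\lceil R/2\rceil,\qquad b=\lceil24\kappa\rceil,\qquad\ell=4Kb.$$
Then $48\Lambda\le\ell\le200\Lambda\le p$ and $\ell\ge288K$. If $r<R$, then $\kappa r<\Lambda$, and (1.1) gives $\varrho(r)\ge e^{-\kappa r}$. Thus a law $G$ satisfies (A2) as soon as
$$\rho_G(r)\le e^{-\kappa r}\quad(r<R),\qquad\rho_G(r)=0\quad(r\ge R).\tag{2.1}$$

Define nested intervals
$$I_j=\big((j-1)b,\ \ell-(j-1)b\big],\qquad1\le j\le K,$$
and let $I_j=\emptyset$ for $j>K$. Note that $|I_K|\ge\ell/2$. Let $\mathbb F$ be the field with 64 elements. For nonzero $\lambda\in\mathbb F^K$, write $j(\lambda)$ for its first nonzero index.

The next lemma is a probabilistic code construction, in the spirit of the tree codes of Schulman (1996).

**Lemma 2.1.1.** *There is a matrix $H\in\mathbb F^{K\times\ell}$, with row $j$ supported on $I_j$, that has the following property. If $\lambda\ne0$ and $\lambda'H$ vanishes on an interval $\Gamma\subset I_{j(\lambda)}$ of length $r\ge1$, then $\Gamma$ meets $I_{j(\lambda)+\lceil r/2\rceil}$.*

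*Proof.* Choose the permitted entries independently and uniformly. For an interval $\Gamma$ of length $r$, let $E_\Gamma$ be the event that some $\lambda$ violates the property on $\Gamma$.

Let $J$ be the largest index for which $I_J$ meets $\Gamma$. Entries of $\lambda$ beyond $J$ have no effect on $\Gamma$. A violating vector can therefore be taken with support in $(J-\lceil r/2\rceil,J]$. Up to scalar multiples, there are at most $2\cdot64^{\lceil r/2\rceil-1}$ such vectors. For each with $\Gamma\subset I_{j(\lambda)}$, the restriction of $\lambda'H$ to $\Gamma$ is uniform. Thus
$$\mathbb P(E_\Gamma)\le2\cdot64^{\lceil r/2\rceil-1-r}\le8^{-r}.$$

The event $E_\Gamma$ depends only on the columns in $\Gamma$. At most $r+k-1\le rk$ intervals of length $k$ meet $\Gamma$. Moreover,
$$4^{-r}\prod_{k\ge1}(1-4^{-k})^{rk}\ge4^{-r}\Big(1-\sum_{k\ge1}k4^{-k}\Big)^r=4^{-r}(5/9)^r\ge8^{-r}.$$
Apply Theorem 0.3.2 with $x_\Gamma=4^{-|\Gamma|}$. □

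Fix such a matrix. Taking $r=1$ shows that
$$\lambda'H\text{ is nonzero at both endpoints of }I_{j(\lambda)}\qquad(\lambda\ne0).\tag{2.2}$$
In particular, $H$ has full row rank.

Given functions $f_j:\{0,1\}^{I_j}\to\mathbb F$, write $f(u)=(f_j(u_{I_j}))_{j\le K}$. Define a law $P_f$ on $(\{0,1\}\times\mathbb F)^\ell$ as follows. Draw the keys $u\in\{0,1\}^\ell$ uniformly, and then draw the values $v\in\mathbb F^\ell$ uniformly subject to
$$Hv=f(u).$$
The $i$th coordinate is $(u_i,v_i)$.

## 2.2 Mixing Coefficients of $P_f$

**Lemma 2.2.1.** *If all values of the functions $f_j$ are independent and uniform, then $P_f$ satisfies (2.1) with probability at least $1-e^{-\ell}$.*

*Proof.* Fix a gap $\Gamma$ of length $r$ with coordinates on both sides. Write $x=(u^-,v^-)$ and $y=(u^+,v^+)$ for the coordinates to its left and right. Let $J$ be the largest index for which $I_J$ meets $\Gamma$. Let $\mathcal C$ be the subspace of vectors $\lambda$ supported on $[1,J]$ such that $\lambda'H$ vanishes on $\Gamma$.

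*Step 1: the combinations that survive the gap.* Take a nonzero $\lambda\in\mathcal C$, and let $j=j(\lambda)$. The interval $I_j$ meets $\Gamma$, and by (2.2) neither of its endpoints belongs to $\Gamma$. So $\Gamma$ lies strictly inside $I_j$. By Lemma 2.1.1, it meets $I_{j+\lceil r/2\rceil}$. Therefore
$$I_j\text{ has at least }b\lceil r/2\rceil-r\ge br/4\text{ positions on each side of }\Gamma.\tag{2.3}$$
If $r\ge R$, then $I_{j+\lceil r/2\rceil}$ is empty, so $\mathcal C=\{0\}$.

*Step 2: reduction to operator norms.* Let $\omega:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Relative to the uniform law, $P_f$ has density $\prod_jg_j$, where
$$g_j=64\cdot\mathbf 1\{(Hv)_j=f_j(u_{I_j})\}=\sum_{\lambda_j\in\mathbb F}\omega\big(\lambda_j[(Hv)_j+f_j(u_{I_j})]\big).$$
The intervals $I_j$ with $j>J$ all lie on one side of $\Gamma$. The two cases are symmetric, so suppose they lie on the left. Put $g_0(x)=\prod_{j>J}g_j$. Averaging out the gap shows that $(x,y)$ has density
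$$g_0(x)\sum_{\lambda\in\mathcal C}\chi^-_\lambda(v^-)\,\chi^+_\lambda(v^+)\,a_\lambda(u^-,u^+).\tag{2.4}$$
Here $\chi^\pm_\lambda=\omega\big(\sum_i(\lambda'H)_iv_i\big)$, with the sum taken over the corresponding side. The kernel $a_\lambda$ is the average of $\omega(\lambda'f(u))$ over $u_\Gamma$. In particular, $a_0=1$.

Let $\nu$ be the law under which $x$ has density $g_0$ and $y$ is independent and uniform. The keys are uniform under $\nu$. For nonzero $\lambda\in\mathcal C$, the values at the endpoints of $I_{j(\lambda)}$ do not occur in $g_0$. By (2.2), averaging over them gives $\mathbb E_\nu(\chi_\lambda^\pm\mid u^\pm)=0$.

This has two consequences. First, (2.4) has the same two marginals as $\nu$. Second, since $\mathcal C$ is a subspace, each family $(\chi^\pm_\lambda)_{\lambda\in\mathcal C}$ is orthonormal given $u^\pm$.

For centered functions $\phi(x)$ and $\psi(y)$, put
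$$\phi_\lambda=\mathbb E_\nu(\phi\chi^-_\lambda\mid u^-),\qquad\psi_\lambda=\mathbb E_\nu(\psi\chi^+_\lambda\mid u^+).$$
Bessel's inequality and Cauchy–Schwarz give
$$|\operatorname{Cov}(\phi,\psi)|=\Big|\sum_{\lambda\in\mathcal C\setminus\{0\}}\mathbb E_\nu(\phi_\lambda a_\lambda\psi_\lambda)\Big|\le\max_{\lambda\in\mathcal C\setminus\{0\}}\|a_\lambda\|_{\rm op}\ \|\phi\|_2\|\psi\|_2.\tag{2.5}$$
The operator norm is taken between the $L^2$ spaces of the uniform keys. For $r\ge R$ the sum is empty, so the two sides are independent.

*Step 3: bounding the norms.* Let $r<R$. Fix a nonzero $\lambda\in\mathcal C$ and a value of $u_\Gamma$. As the other keys in $I_{j(\lambda)}$ vary, the numbers $\omega(\lambda'f(u))$ form an $n_1\times n_2$ matrix $S$. Its entries are independent uniform signs, because $f_{j(\lambda)}$ is evaluated at distinct arguments. By (2.3), $n_1,n_2\ge2^{br/4}$. Also $n_1n_2\ge2^{\ell/2-r}\ge2^{\ell/4}$.

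Take $1/4$-nets of the two unit spheres, with at most $9^{n_1}$ and $9^{n_2}$ points. The norm $\|S\|$ is at most twice the maximum of the bilinear form on these nets. Hoeffding's inequality gives
$$\mathbb P\big(\|S\|>6\sqrt{n_1+n_2}\big)\le9^{n_1+n_2}e^{-9(n_1+n_2)/2}\le\exp(-2^{\ell/8}).$$
There are at most $\ell\,2^{8K}\le e^\ell$ choices of $(\Gamma,\lambda,u_\Gamma)$. Since $\ell\ge288$, with probability at least $1-e^{-\ell}$ all their matrices satisfy $\|S\|\le6\sqrt{n_1+n_2}$. Averaging over $u_\Gamma$ then gives
$$\|a_\lambda\|_{\rm op}\le6\sqrt{1/n_1+1/n_2}\le9\cdot2^{-3\kappa r}\le e^{-\kappa r}.$$
Together with (2.5), this proves (2.1). □

## 2.3 Power Properties of an Arbitrary Test

We need one consequence of Fano's inequality. Let $X,Y$ take values in $\mathcal A^p$, where $|\mathcal A|=q$, and put $\delta=p^{-1}\sum_i\mathbb P(X^{(i)}\ne Y^{(i)})$. By Fano's inequality and concavity, their Shannon entropies satisfy
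$$\operatorname{Ent}(X)-\operatorname{Ent}(Y)\le\sum_i\operatorname{Ent}(X^{(i)}\mid Y^{(i)})\le p\,\delta\log(eq/\delta).\tag{2.6}$$

**Theorem 2.3.1.** *Let $m\ge n\ge2$ and $\Lambda\le p/200$. Let $F$ have independent coordinates, uniform on $\{0,1/128,\dots,127/128\}$. For every rate $\varrho$ and every test, there is $G\in\mathcal M_p(\varrho)$ such that*
$$\Delta(F,G)\ge\frac c{\kappa\log\kappa},\qquad\mathbb P_{F,G}(\text{reject})\le\mathbb P_{F,F}(\text{reject})+\frac1{np}.$$

*Proof.* Identify $\{0,1\}\times\mathbb F$ with the 128 support points. Let $G_f$ consist of $\lfloor p/\ell\rfloor$ independent blocks with law $P_f$, followed by independent uniform coordinates. Call $f$ *good* if $P_f$ satisfies (2.1). For good $f$, Theorem 0.3.1 gives $G_f\in\mathcal M_p(\varrho)$.

The entropy of $G_f$ is smaller than that of $F$ by
$$\lfloor p/\ell\rfloor K\log64\ge p/(2b)\ge p/(50\kappa).$$
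By (2.6), every coupling has $\delta\ge c/(\kappa\log\kappa)$. Distinct symbols are at least $1/128$ apart, so the stated separation holds.

Now choose $f$ uniformly and draw $n$ observations from $G_f$. They contain at most $np$ blocks. The probability that two blocks have the same keys on $I_K$ is at most
$$(np)^22^{-\ell/2}\le(np)^{-14}.$$
Condition on keys with no such repetition. All the right sides $f_j(u_{I_j})$ are then independent and uniform. Since $H$ has full row rank, the values in all blocks are independent and uniform too, exactly as under $F$.

The mixture of the laws $G_f^{\otimes n}$ is therefore within $(np)^{-14}$ of $F^{\otimes n}$ in total variation. By Lemma 2.2.1, conditioning on good $f$ changes this bound by at most $e^{-\ell}\le(np)^{-48}$. The other sample has the same law under both hypotheses. Hence the average power over good $f$ exceeds the size by at most $1/(np)$, and the same holds for some good $f$. □

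## 2.4 Stationary Alternatives with Normal Marginals

The preceding alternatives are discrete and nonstationary. For geometric rates, the impossibility result needs neither feature.

**Theorem 2.4.1.** *For every $\theta\in(0,1)$ and $A>0$, there are $\epsilon>0$ and $p_0$ with the following property. Let $p\ge p_0$, $n\le e^{Ap}$ and $F=N(0,I_p)$, with $m$ arbitrary. For every test there is a strictly stationary sequence such that:*

*(i) its mixing coefficients satisfy $\rho(r)\le\theta^r$ for all $r\ge1$;*

*(ii) any $\lfloor p/2\rfloor$ consecutive terms are independent standard normal variables;*

*(iii) the law $G$ of its first $p$ terms satisfies $\Delta(F,G)\ge\epsilon$ and $\mathbb P_{F,G}(\text{reject})\le\mathbb P_{F,F}(\text{reject})+e^{-p}$.*

*Proof.* Put $L=\lfloor p/2\rfloor$ and fix an integer $D\ge\max\{3^{12},\theta^{-32},e^{4A+6}\}$. Let $(u_t)_{t\in\mathbb Z}$ be independent and uniform on $\{1,\dots,D\}$. Given $f:\{1,\dots,D\}^{L+1}\to\{-1,1\}$, choose the signs $(v_t)$ uniformly among the $2^L$ solutions of
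$$v_t=v_{t-L}\,f(u_{t-L},\dots,u_t),\qquad t\in\mathbb Z.$$
This process is stationary. Any $L$ consecutive signs are uniform and independent of $u$.

Split $[0,\infty)$ into $D$ intervals of equal half-normal probability. Using independent randomness, draw $W_t$ from the half-normal law conditioned on the $u_t$th interval. The required sequence is $v_tW_t$, and it satisfies (ii). By Theorem 0.3.1, it is enough to prove (i) for $(u_t,v_t)$.

*Step 1: gaps of length $r\le L$.* Take the gap to be $[1,r]$. The past is generated by $u_{\le0}$ and the signs in $(-L,0]$. The future is generated by $u_{>r}$ and the signs in $(r,r+L]$.

For a set $S$ of residues modulo $L$, let $\chi^-_S$ and $\chi^+_S$ be the products of the signs with residues in $S$ in these two intervals. Then
$$\chi^+_S=\chi^-_S\,\Pi_S(u),\qquad\Pi_S(u)=\prod_{\substack{1\le t\le r+L\\ t\bmod L\in S}}f(u_{t-L},\dots,u_t).$$
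Expand functions of the past and future as $\phi=\sum_S\phi_S(u_{\le0})\chi^-_S$ and $\psi=\sum_S\psi_S(u_{>r})\chi^+_S$. Orthogonality gives
$$\operatorname{Cov}(\phi,\psi)=\sum_{S\ne\emptyset}\mathbb E(\phi_S\psi_S\Pi_S).$$
Let $u^*$ be $u$ with the gap resampled independently. Averaging $\Pi_S$ over the gap and applying Cauchy–Schwarz gives
$$\rho(r)^2\le\max_{S\ne\emptyset}B_{S,r},\qquad B_{S,r}=\mathbb E[\Pi_S(u)\Pi_S(u^*)].$$

Choose $f$ uniformly. The product $\Pi_S(u)\Pi_S(u^*)$ evaluates $f$ at no more than $4L$ strings. Two strings ending at different times agree with probability $D^{-L-1}$, as one sees by exposing the letters in time order. Every position of the gap is covered by one of the strings. So if $u\ne u^*$ and no such agreement occurs, some string appears exactly once, and the product has mean zero over $f$. Therefore
$$\mathbb E_fB_{S,r}\le D^{-r}+8L^2D^{-L-1}.$$

Changing one value of $f$ changes $B_{S,r}$ by at most $8LD^{-L-1}$. The bounded differences inequality gives
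$$\mathbb P_f\big(B_{S,r}>\mathbb E_fB_{S,r}+D^{-L/3}\big)\le\exp\{-D^{L/3}/(32L^2)\}.$$
Take a union bound over the at most $L2^L$ pairs $(S,r)$. For large $p$, with probability at least $1-e^{-2p}$,
$$\rho(r)^2\le3D^{-r/3}\le D^{-r/4}\qquad(1\le r\le L).$$
Call these functions $f$ good.

*Step 2: longer gaps.* The strings $(u_s,v_s)_{t-L<s\le t}$ form a stationary Markov chain. If $\mathsf P$ is its transition operator on centered $L^2$ functions, then $\rho(r)=\|\mathsf P^{r+L}\|$. For good $f$ we have $\|\mathsf P^{2L}\|\le D^{-L/8}$. Hence, for $r\ge L$,
$$\rho(r)\le D^{-(L/8)\lfloor(r+L)/(2L)\rfloor}\le D^{-r/32}\le\theta^r.$$
Together with Step 1, this proves (i).

*Step 3: separation.* The symbol $(u_t,v_t)$ records which of $2D$ intervals of equal normal probability contains $v_tW_t$. The first $p$ symbols have entropy $(p-L)\log2$ below their entropy under $F$. By (2.6), every coupling changes an expected proportion at least $\delta_0(D)>0$ of the symbols.

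Choose $\eta>0$ so that a standard normal variable is within $\eta$ of an interval boundary with probability at most $\delta_0/2$. Then $\Delta(F,G)\ge\eta^2\delta_0/2=:\epsilon$.

*Step 4: power.* The $n$ observations evaluate $f$ at no more than $np$ strings. Two of these coincide with probability at most $(np)^2D^{-L-1}\le p^2e^{-3p}$. If none coincide, averaging over $f$ makes all observed signs independent and uniform, given the magnitudes. Conditioning on good $f$ and arguing as in Theorem 2.3.1 proves (iii). □

These populations satisfy the assumptions of Shi (2015), with equal means and unit variances. Thus no test is uniformly consistent against all fixed separations under those assumptions, even with a prescribed geometric rate and sample sizes far beyond $o(p)$.

# Chapter 3. Comparison of the Bounds

## 3.1 The Smallest Detectable Separation

Let $\Delta^*$ be the infimum of the numbers $\epsilon>0$ for which some test satisfies
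$$\sup_F\mathbb P_{F,F}(\text{reject})+\sup_{\Delta(F,G)\ge\epsilon}\mathbb P_{F,G}(\text{accept})\le\frac14.$$
All laws range over $\mathcal M_p(\varrho)$, and an empty supremum is zero.

**Theorem 3.1.1.** *There are absolute constants $c,C>0$ such that, for every rate $\varrho$ and all $m,n\ge2$ with $\log(p\min(m,n))\le p/200$,*
$$\frac c{\kappa\log\kappa}\le\Delta^*\le\frac{C\log\kappa}\kappa.$$

*Proof.* Combine Theorems 1.4.1(i) and 2.3.1. □

**Corollary 3.1.2.** *Fix a rate $\varrho$ and let $p\to\infty$.*

*(i) Suppose $\liminf\varrho(r)^{1/r}=0$, and fix $m,n\ge4$. For every $\epsilon>0$, the power of the 5% windowed BF permutation test tends to one, uniformly over $F,G\in\mathcal M_p(\varrho)$ with $\Delta(F,G)\ge\epsilon$.*

*(ii) Otherwise, for every $A>0$ there is $\epsilon>0$ such that every level-$\alpha$ test with $\min(m,n)\le e^{Ap}$ has worst-case power at most $\alpha+o(1)$ over that set.*

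*Proof.* In (i), $\sup_rr^{-1}\log(1/\varrho(r))=\infty$, so $\kappa\to\infty$. Also $\binom{m+n}m\ge70>2/0.05$. Apply Theorem 1.4.1(ii). In (ii), there is $\theta\in(0,1)$ with $\varrho(r)\ge\theta^r$ for all $r$. Apply Theorem 2.4.1. □

For fixed rates, within the range of Theorem 3.1.1, we obtain the following orders as $p\to\infty$.

| Rate $\varrho(r)$ | Order of $\kappa$ | $\Delta^*$ |
|---|---|---|
| polynomial or geometric | $1$ | bounded away from zero |
| $1/r!$ | $\log\Lambda$ | $(\log\Lambda)^{-1+o(1)}$ |
| $\exp(-r^\gamma)$, $\gamma>1$ | $\Lambda^{1-1/\gamma}$ | $\Lambda^{-1+1/\gamma+o(1)}$ |
| zero for all large $r$ | $\Lambda$ | $\Lambda^{-1+o(1)}$ |

## 3.2 Conclusions

With at most exponentially many observations, a test that uniformly detects every fixed separation exists exactly when the mixing rate is superexponential along a subsequence. In that case, applying the BF statistic to windows is enough. For all other rates, the obstacle conjectured by Chakraborty and Zhang (2021) is present, and it affects every test.

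Additional observations help very little in the worst case. Increasing $\min(m,n)$ from 2 to $p^A$ multiplies $\kappa$ by at most $A+1$. Up to the factors of $\log\kappa$, the whole regime $\min(m,n)=o(p)$ therefore has the same resolution as two observations per sample.

These are uniform statements, and the hard alternatives depend on $p$. A particular geometrically mixing pair may still be easy to distinguish. We have not closed the gap of order $(\log\kappa)^2$ between the two bounds. For stationary populations we have proved the dichotomy, but not the quantitative lower bound of Theorem 2.3.1.
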